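# THE STORAGE CAPACITY OF MIN–MAX CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A min–max classifier with $k$ terms compares the maximum of $k$ minima of real-valued literals with a threshold. We ask how many random patterns with random labels it can classify without error, and we find the sharp answer for every fixed $k$. With $D$ literals, one minimum stores $(2/e+o(1))D/\ln D$ patterns. Two minima store more by an unbounded factor. For $k\ge2$ the capacity is $(\alpha_k+o(1))D\ln\ln D/\ln D$, where $\alpha_k$ is given by an explicit recursion, $\alpha_2\approx5.21$, and $\alpha_k\sim k\log_2k$.

The transition is located for all proportions of the two classes. It is attained by choosing the minima one after another and then correcting them locally. A polynomial-time algorithm reaches the constant $2k$ in place of $\alpha_k$.

Pattern classification  Min–max functions  Storage capacity  Mathematical morphology  Random graphs

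## 1. INTRODUCTION

The Vapnik–Chervonenkis (VC) dimension of a trainable classifier counts the patterns that it can label freely when they are placed as favorably as possible. The *storage capacity* counts the patterns that it can fit when both patterns and labels are random. Cover$^{(1)}$ showed that for a perceptron with $d$ weights these numbers are $d$ and about $2d$. Capacity has since become a standard way of comparing neural networks.$^{(2,3)}$

Yang and Maragos$^{(4)}$ introduced min–max classifiers as a lattice-theoretic alternative to such networks. They proved that a thresholded minimum of $d$ features has VC dimension $d$. They also trained classifiers with $k=1,3,5,7$ minima and compared them with networks having $k$ hidden units. This comparison suggests asking for the capacity of $k$ minima, a question that does not appear to have been considered.

In this paper we answer it for every fixed $k$. The outcome differs from that for the perceptron in two ways. The capacity is a vanishing fraction of the VC dimension, and its order of growth changes when a second minimum is added. The adjustable threshold is essential: when it is fixed at $1/2$, the classifier becomes a Boolean $k$-term DNF formula and stores only $O(\ln d)$ patterns.

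Section 2 gives the definitions, states the results and relates them to earlier work. Section 3 treats a single minimum. The upper bound for $k\ge2$ is proved in Section 4, and matching classifiers are constructed in Section 5. Section 6 evaluates the constants for random labels.

## 2. MIN–MAX CLASSIFIERS ON RANDOM DATA

### 2.1. *Definitions*

A *pattern* is a vector $\vec x\in[0,1]^d$. The available *literals* are either $x_1,\dots,x_d$ (the monotone case, $D=d$) or these together with all $1-x_i$ (the complemented case, $D=2d$). Every result below holds in both cases. A *term* is a set of literals. A *$k$-term min–max classifier* consists of terms $I_1,\dots,I_k$ and a threshold $\theta$. It labels $\vec x$ positive when

$$\bigvee_{j=1}^k\ \bigwedge_{\ell\in I_j}\ell(\vec x)\ge\theta .$$

A term *accepts* a pattern if all its literals are at least $\theta$ there, and *rejects* it otherwise.

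The training set consists of $n_+$ *positives* and $n_-$ *negatives*, all independent and uniform in $[0,1]^d$. We write $n=n_++n_-$. The set is *$k$-separable* if some $k$-term classifier labels it correctly. Throughout, $k$ is fixed, $D\to\infty$, and "w.h.p." means with probability tending to one. Put

$$\lambda=\ln D,\qquad L=\ln\ln D,\qquad \theta_0=\frac{\lambda}{D},\qquad t=\frac{L}{\theta_0}=\frac{D\ln\ln D}{\ln D}.$$

For fixed $c>0$ and $m\sim c/\theta_0$, the usual binomial estimates give

$$\sum_{i\le m}\binom Di=e^{(c+o(1))t}.\tag{1}$$

For $u,v\ge0$ let

$$H(u,v)=(u+v)\ln(u+v)-u\ln u-v\ln v.$$

This function is continuous and homogeneous of degree one, and $\partial H/\partial u=\ln(1+v/u)$. It satisfies

$$\max_{0\le a\le1}a^u(1-a)^v=e^{-H(u,v)},\qquad \frac{e^{H(u,v)}}{u+v+1}\le\binom{u+v}{u}\le e^{H(u,v)},\tag{2}$$

the latter for integers $u,v$.

**Lemma 1.** For $b>0$ and $x\ge0$, the function $\gamma(s)=H(s,x)-H(s-1,x+b)$ is strictly decreasing on $[1,\infty)$ and has a unique zero $s_b(x)$. This zero is continuous in $(b,x)$, nondecreasing in $x$ and nonincreasing in $b$. It equals $1$ exactly when $x=0$.

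*Proof.* We have $\gamma(1)=H(1,x)$, and $\gamma(s)=-b\ln s+O(1)$ as $s\to\infty$. Moreover $\partial\gamma/\partial b\le0$, and

$$\frac{\partial\gamma}{\partial s}=\ln\Big(1+\frac xs\Big)-\ln\Big(1+\frac{x+b}{s-1}\Big)<0,\qquad \frac{\partial\gamma}{\partial x}=\ln\Big(1+\frac sx\Big)-\ln\Big(1+\frac{s-1}{x+b}\Big)>0 .\quad\square$$

Define

$$F_b(x)=x+s_b(x),\qquad R_0(b)=0,\qquad R_j(b)=F_b(R_{j-1}(b)).\tag{3}$$

### 2.2. *Statement of the results*

**Theorem 1.** Let $n_+\sim rD/\ln D$ and $n_-\sim bD/\ln D$ with $r,b>0$ fixed. W.h.p. the training set is $1$-separable if $r<1/e$, and is not if $r>1/e$.

**Theorem 2.** Let $k\ge2$, $n_+\sim rt$ and $n_-\sim bt$ with $r,b>0$ fixed.

(a) If $r>R_k(b)$, then w.h.p. the training set is not $k$-separable.

(b) If $r<R_k(b)$, then w.h.p. it is $k$-separable.

(c) If $r<k$, then w.h.p. a polynomial-time algorithm finds a separating $k$-term classifier.

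### 2.3. *Graph representation*

Let $G(\theta)$ be the bipartite graph that joins a pattern $\vec x$ to a literal $\ell$ when $\ell(\vec x)<\theta$. A term rejects exactly the patterns that have a neighbor in it. Let $G_p$ be the bipartite graph on the same vertices with independent edges of probability $p$.

**Lemma 2.** Let $\theta=O(\theta_0)$ and $n=O(t)$. Put $p=\theta$ in the monotone case and $p=\theta/(1-\theta)$ in the complemented case. Any event is at most $e^{O(\lambda L)}$ times as likely in $G(\theta)$ as in $G_p$.

*Proof.* In the monotone case the two laws agree. In the complemented case, condition $G_p$ on having no pattern joined to both $x_i$ and $1-x_i$ for any $i$. Each of these two edges then has probability $p/(1+p)=\theta$, so the conditioned graph is distributed as $G(\theta)$. The conditioning event has probability $(1-p^2)^{nd}=e^{-O(\lambda L)}$. □

An event holds *with overwhelming probability* if it fails with probability $O(e^{-\sqrt D})$. By Lemma 2, polynomially many such events for graphs $G_p$ hold together w.h.p. for the corresponding graphs $G(\theta)$.

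Besides Chernoff bounds, we use two standard facts.

- *Harris's inequality.*$^{(5)}$ An increasing and a decreasing event of independent bits are nonpositively correlated.
- *The bounded differences inequality.*$^{(6)}$ If $Z$ is a function of $N$ independent variables and changes by at most $1$ when one of them changes, then $\Pr(|Z-\mathbb EZ|\ge u)\le2e^{-2u^2/N}$.

### 2.4. *Relations to earlier work*

The closest rigorous result comes from group testing. For one monotone term and a prescribed threshold, separability is the event that the decoder called COMP succeeds, with literals as tests and positives as defective items. The constant $e$ of Theorem 1 appears there in the bound of Chan *et al.*$^{(7)}$ and the converse of Aldridge.$^{(8)}$ Theorem 1 adds complements and a threshold chosen after seeing the data.

The main result is Theorem 2. Applying the group testing bound to $k$ groups of positives stores about $2kD/(e\ln D)$ randomly labeled patterns, while counting classifiers gives the upper bound $(1+o(1))kD$. We know of no better earlier bounds, and neither has the right order for $k\ge2$. Phase transitions for Boolean $k$-term DNF were studied experimentally by Rückert *et al.*$^{(9)}$ In the worst case, fitting even two Boolean terms is NP-hard.$^{(10)}$

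Several techniques are borrowed.

- Lemma 5 combines a second moment with concentration, following Frieze.$^{(11)}$ It restricts the count to sets all of whose subsets are typical, as in Balister *et al.*$^{(12)}$ and Lovig and Zadik.$^{(13)}$
- Lemma 6 is a greedy hitting set estimate of the kind studied by Arpino *et al.*$^{(14)}$
- The closure step in Lemma 8 adapts an argument from random graph coloring.$^{(15,16)}$

## 3. CAPACITY OF A SINGLE MINIMUM

At a given threshold, the best single term contains every literal that rejects no positive. This is the elimination step in the learning algorithm of reference (4).

*Proof of Theorem 1.* Let $z_\ell$ be the least value of the literal $\ell$ on the positives, and let $J_u=\{\ell:z_\ell\ge u\theta_0\}$. Separation at threshold $u\theta_0$ is possible exactly when $J_u$ rejects all negatives. For fixed $u$, w.h.p. $|J_u|\sim De^{-ur}$. Given such a $J_u$, and for fixed $u'$, each negative independently has all literals of $J_u$ at least $u'\theta_0$ with probability

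$$D^{-u'e^{-ur}+o(1)}.\tag{4}$$

If $r<1/e$, take $u=u'=1/r$. Then (4) is $o(1/D)$, so w.h.p. every negative is rejected.

Now let $r>1/e$ and fix $K$. Since $ue^{-ur}\le1/(er)<1$, we can divide $[0,K]$ into finitely many intervals $[u,u']$ with $u'e^{-ur}<1$. By (4), w.h.p. each interval has a negative on which all literals of $J_u$ are at least $u'\theta_0$. This negative excludes every threshold in $[u\theta_0,u'\theta_0]$.

For larger thresholds, $\Pr(z_\ell>y)\le e^{-n_+y}$ gives

$$\mathbb E\sum_{\ell\in J_K}z_\ell\le(1+o(1))(K+1/r)e^{-Kr}\lambda.$$

Outside an event of probability $4(K+1/r)e^{-Kr}+o(1)$, this sum is at most $\lambda/4$ and every $z_\ell$ is at most $1/4$. Each negative then satisfies $\ell(\vec x)\ge z_\ell$ for all $\ell\in J_K$ with probability at least $\exp(-2\sum_{J_K}z_\ell)\ge D^{-1/2}$. W.h.p. some negative does so, and it excludes every threshold above $K\theta_0$. Letting $K\to\infty$ finishes the proof. □

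## 4. UPPER BOUND FOR SEVERAL MINIMA

In this section and the next, $k\ge2$, $n_+\sim rt$ and $n_-\sim bt$.

The expected number of separating classifiers does not locate the transition, because a very long term contributes many choices and accepts almost nothing. We instead order the terms by size and count every initial segment of the list. This gives a system of inequalities, which we solve exactly.

### 4.1. *Range of the parameters*

**Lemma 3.** For each $\varepsilon\in(0,1)$ there are $K,\kappa>0$ such that w.h.p. every separating $k$-term classifier has $(1-\varepsilon)\theta_0\le\theta\le K\theta_0$, and each of its terms has at least $\kappa/\theta_0$ literals.

*Proof.* A negative has all literals at least $(1-\varepsilon)\theta_0$ with probability $D^{-1+\varepsilon+o(1)}$. W.h.p. such a negative exists, which gives the lower bound on $\theta$.

Some term of a separating classifier accepts at least $S=\lceil n_+/k\rceil$ positives and no negative. Fix $0<c<(r/k)\ln(1+b/r)$ and put $m=\lceil c/\theta_0\rceil$. The values of a fixed minimum on the patterns are exchangeable and almost surely distinct. Its $S$ largest values therefore all belong to positives with probability at most $(n_+/n)^S$. By (1), w.h.p. this happens for no term with at most $m$ literals.

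The probability that some $m$ literals are all at least $K\theta_0$ on some $S$ patterns is at most

$$\binom Dm2^ne^{-K\theta_0mS}.$$

This tends to zero for large $K$, which gives the upper bound on $\theta$.

Finally, a term with at most $\kappa/\theta_0$ literals rejects all negatives at threshold $K\theta_0$ with probability at most $(K\kappa)^{n_-}$. For small $\kappa$, (1) shows that w.h.p. no such term exists. Lowering the threshold only makes rejection harder. □

### 4.2. *An extremal problem*

Fix $b>0$. A *profile* of length $h$ consists of numbers

$$0<\mu_1\le\dots\le\mu_h,\qquad 0<a_i\le e^{-\mu_i},\qquad r_0\ge r_1\ge\dots\ge r_h\ge0.$$

In the application, $\mu_i$ measures the size of the $i$th term and $r_i$ counts the positives rejected by the first $i$ terms. Put $s_i=r_{i-1}-r_i$ and

$$\Sigma_j=\sum_{i\le j}\big[\mu_i+H(s_i,r_i)+s_i\ln a_i+(r_i+b)\ln(1-a_i)\big].\tag{5}$$

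The profile is *admissible* if $\Sigma_j\ge0$ for all $j\le h$. An early term may leave a surplus in (5) for later terms to use. The next lemma shows that this never helps.

**Lemma 4.** Every admissible profile satisfies $r_0\le F_b^h(r_h)$, where $F_b^h$ is the $h$-fold iterate of $F_b$.

*Proof.* We use induction on $h$. Let $h=1$. The claim is clear if $s_1\le1$. Otherwise $\mu_1\le-\ln a_1$ and (2) give

$$0\le\Sigma_1\le H(s_1,r_1)-H(s_1-1,r_1+b),$$

so $s_1\le s_b(r_1)$ by Lemma 1.

Let $h\ge2$, and suppose that an admissible profile has $r_0>F_b^h(r_h)$. We keep $r_0$ and $r_h$ fixed.

Every admissible profile with these endpoints has $\Sigma_j>0$ for $1\le j<h$. Indeed, if $\Sigma_j=0$, then its first $j$ and its last $h-j$ indices form admissible profiles. Induction and the monotonicity of $F_b$ would then give $r_0\le F_b^j(r_j)\le F_b^h(r_h)$.

Consequently, a continuous deformation of our profile that does not decrease $\Sigma_h$ keeps it admissible, since no earlier $\Sigma_j$ can be the first to reach zero.

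Put

$$w_i=a_i\prod_{l<i}(1-a_l),\qquad q=\sum_iw_i=1-\prod_i(1-a_i),\qquad\sigma=r_0-r_h>0.$$

Collecting terms in (5) gives

$$\Sigma_h=\sum_i\mu_i+H(\sigma,r_h)+\sigma\ln q+(r_h+b)\ln(1-q)-\sum_is_i\ln\frac{s_iq}{\sigma w_i}.\tag{6}$$

We make three deformations.

First, move $(s_i)$ along a straight line to $(\sigma w_i/q)$. The last sum in (6) is convex and nonnegative along this line and vanishes at its end, so $\Sigma_h$ does not decrease. From now on we maintain $s_i=\sigma w_i/q$ and keep $q$ fixed. Only $\sum_i\mu_i$ then varies in (6).

Second, raise $\mu_h$ to $-\ln a_h$.

Third, let $a_h$ decrease toward $0$, with $\mu_h=-\ln a_h$, and let $a_1$ increase so that $(1-a_1)(1-a_h)$ stays fixed. Keep $\mu_1$ constant until $a_1$ reaches $e^{-\mu_1}$, and put $\mu_1=-\ln a_1$ afterwards. The order of the $\mu_i$ is preserved. In the first phase $\mu_1+\mu_h$ clearly increases. In the second phase $a_1\ge a_h$, and with $u=-\ln(1-a_1)$ as parameter,

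$$\frac{d}{du}(\mu_1+\mu_h)=\frac1{a_h}-\frac1{a_1}\ge0.$$

The profile therefore remains admissible while $s_h\to0$. Once $s_h\le1$, we have $r_{h-1}\le F_b(r_h)$. Induction gives $r_0\le F_b^{h-1}(r_{h-1})\le F_b^h(r_h)$, a contradiction. □

### 4.3. *Counting initial segments*

*Proof of Theorem 2(a).* W.h.p. any two of the $nD$ literal values differ by more than $2D^{-5}$. We may therefore restrict $\theta$ to multiples of $D^{-5}$. Fix a small $\varepsilon$, take such a $\theta$ in the range of Lemma 3, and work in the corresponding $G_p$. Put

$$\tau=\frac{1+\varepsilon}{1-\varepsilon}\,t,\qquad b'=n_-/\tau.$$

Consider terms $I_1,\dots,I_j$ with $j\le k$, listed by nondecreasing size. Suppose that each has at least $\kappa/\theta_0$ literals and that none contains another. Put $\mu_i=(1-\varepsilon)\theta_0|I_i|$. Let $a_i>0$ be the conditional probability in $G_p$ that $I_i$ accepts a pattern, given that all earlier terms reject it. By Harris's inequality,

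$$a_i\le(1-p)^{|I_i|}\le e^{-\mu_i}.$$

Prescribe the number $r_i\tau$ of positives rejected by all of $I_1,\dots,I_i$, for each $i\le j$, with $r_0\tau=n_+$. The probability that these numbers occur and that no negative is accepted is

$$\prod_{i\le j}\binom{r_{i-1}\tau}{s_i\tau}a_i^{s_i\tau}(1-a_i)^{(r_i+b')\tau}\ \le\ e^{\tau\Sigma_j}\prod_{i\le j}\lambda^{-(1+\varepsilon)|I_i|},$$

where $\Sigma_j$ is given by (5) with $b'$ in place of $b$. There are at most $(n+1)^k$ prescriptions, and for large $D$,

$$\sum_{m\ge\kappa/\theta_0}\binom Dm\lambda^{-(1+\varepsilon)m}\le\sum_{m\ge\kappa/\theta_0}\Big(\frac{e}{\kappa\lambda^{\varepsilon}}\Big)^m\le2^{-\kappa/\theta_0}.$$

So with overwhelming probability, every such list that accepts no negative has $\Sigma_j\ge0$. By Lemma 2, the same holds w.h.p. in $G(\theta)$ for all the thresholds considered.

Take a separating classifier, delete redundant terms, and sort the remaining $h\le k$ terms by size. They give an admissible profile with $r_h=0$. By Lemma 4,

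$$n_+/\tau\le R_h(b')\le R_k(b').$$

Since $R_k$ is continuous, this contradicts $r>R_k(b)$ when $\varepsilon$ is small and $D$ is large. □

## 5. DESIGN OF CLASSIFIERS THAT ATTAIN THE BOUND

Fix $\theta=(\lambda+4L)/D$, so that $p\sim\theta_0$ and $pt\sim L$. Set aside $k$ disjoint *pools* of $\lfloor D/k\rfloor$ literals. We first build a nearly correct classifier in $G_p$, drawing one term from each pool. We then remove its remaining errors in $G(\theta)$.

### 5.1. *Choosing one term*

The next lemma explains the recursion (3). In units of $t$, one term can reduce the number of uncovered positives from almost $F_b(x)$ to $x$.

**Lemma 5.** Fix $x,\delta>0$ and $y<F_b(x)$. Take a pool and a set of at most $yt$ positives. With overwhelming probability in $G_p$, some term from the pool rejects at most $xt$ of these positives and accepts at most $\delta t$ negatives.

*Proof.* By Lemma 1, choose $0<z<x$ and $1<s<s_b(z)$ with $z+s>y$. Put $S=\lceil st\rceil$. After adding independent dummy positives, we may assume that there are $S+\lfloor zt\rfloor$ positives. Define

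$$\Phi(\pi)=H(s,\pi z)-H(s-1,\pi(z+b)),\qquad0\le\pi\le1.$$

Then $\Phi(0)=0<\Phi(1)$. We claim that

$$\Phi(\pi)\le\Phi(1)\quad\text{for all }\pi\in[0,1].\tag{7}$$

Indeed, $\Phi'(\pi)=\psi(1/\pi)$, where $\psi(0)=0$ and

$$\psi'(w)=\Big(\frac1s+\frac wz\Big)^{-1}-\Big(\frac1{s-1}+\frac w{z+b}\Big)^{-1}.$$

This derivative is first positive and then negative. Hence $\psi$ can change sign only from positive to negative, and $\Phi'$ only from negative to positive. The maximum of $\Phi$ is thus at an endpoint, proving (7).

*First moment.* Let $a=(s-1)/(s-1+z+b)$ and $m=\lceil\ln(1/a)/\theta_0\rceil$. Then $(1-p)^m\to a$ and $m=O(t/L)$. Call an $m$-subset $T$ of the pool *good* if it accepts exactly $S$ positives and no negative.

For $U\subseteq T$, let $X_U$ and $Y_U$ count the positives and the negatives that are rejected by $T$ but accepted by $U$. Condition on the set of patterns accepted by a good $T$. Each other pattern is then independently accepted by $U$ with probability

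$$\pi_U=\frac{(1-p)^{|U|}-(1-p)^m}{1-(1-p)^m}.$$

Call a good $T$ *regular* if, for every $U\subseteq T$, both $X_U$ and $Y_U$ are within $tL^{-1/3}$ of their conditional means. This fails with conditional probability at most $2^{m+2}\exp(-\Omega(tL^{-2/3}))=o(1)$.

Let $N$ be the number of regular terms. The pool has $a^{-t}e^{o(t)}$ subsets of size $m$. By (2) and the choice of $a$,

$$\mathbb EN=\exp\big(t\,[H(s,z)+(s-1)\ln a+(z+b)\ln(1-a)+o(1)]\big)=e^{(\Phi(1)+o(1))t}.$$

*Second moment.* Condition on all edges at a regular $T$, and fix $U\subseteq T$. Put $v=m-|U|$ and $a'=(1-p)^v$. Uniformly in $U$, the number of $m$-sets $T'$ with $T'\cap T=U$ is at most

$$\binom Dv\le e^{vL+O(m)}=(a')^{-t}e^{o(t)}.$$

The edges at $T'\setminus T$ are independent of the conditioning. So the expected number of good sets among these is at most

$$e^{o(t)}\binom{S+X_U}{S}(a')^{S-t}(1-a')^{X_U+Y_U}\le\exp\big(H(S,X_U)-H(S-t,X_U+Y_U)+o(t)\big).$$

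By regularity and the uniform continuity of $H$ on bounded sets, the exponent is $(\Phi(\pi_U)+o(1))t$. Sum over the $2^m=e^{o(t)}$ sets $U$ and apply (7). This gives $\mathbb EN^2\le e^{o(t)}(\mathbb EN)^2$, whence $\Pr(N>0)\ge e^{-o(t)}$.

*Concentration.* Let $Z$ be the minimum, over terms from the pool, of

$$\max(0,\ \#\text{rejected positives}-zt)+\#\text{accepted negatives}.$$

Changing the edges at one of the $O(t)$ patterns changes $Z$ by at most $1$. Since $\Pr(Z=0)\ge e^{-o(t)}$, the bounded differences inequality gives $\mathbb EZ=o(t)$. A second application gives $Z\le\min(\delta,x-z)\,t$ with probability $1-e^{-\Omega(t)}$. □

### 5.2. *Reducing the number of errors*

Most of the wrongly accepted negatives can be rejected at a small cost in positives.

**Lemma 6.** Let $C=18r+3$, and let $\delta>0$ be sufficiently small. With overwhelming probability in $G_p$ the following holds. For every set $W$ of at most $\delta t$ negatives that each have a neighbor in the first pool, some subset of that pool rejects all of $W$ and at most $C\sqrt\delta\,t$ positives.

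*Proof.* Consider a set of $w=\beta t$ negatives with $L^{-2}\le\beta\le\delta$. Put $j=\lceil L\sqrt\beta\rceil\le2L\sqrt\beta$. A literal has at least $j$ neighbors in this set with probability at least

$$(wp/j)^j(1-p)^w\ge(\sqrt\beta/3)^{2L\sqrt\beta}e^{-2\beta L}\ge\lambda^{-1/2},$$

provided $\delta$ is small. The first pool contains no such literal with probability $\exp(-\Omega(D/\sqrt\lambda))$. There are only $2^{n_-}=\exp(O(DL/\lambda))$ sets of negatives, so with overwhelming probability every set considered has such a literal.

Now cover $W$ greedily. When $w$ members remain, some literal rejects at least $L\sqrt{w/t}$ of them. For $w<t/L^2$ this follows from the assumption on $W$. The number of literals used is therefore at most

$$\sum_{1\le w\le\delta t}\frac{\sqrt{t/w}}{L}\le\frac{2\sqrt\delta}{\theta_0}.$$

A fixed set of at most this size rejects a binomial number of positives with mean at most $3r\sqrt\delta\,t$. That number exceeds $C\sqrt\delta\,t$ with probability at most $2^{-C\sqrt\delta\,t}$. Since $C\ln2>2$, a union bound using (1) completes the proof. □

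The last term is obtained by elimination. It rejects almost every negative several times over.

**Lemma 7.** Fix $x<1$, a pool, and a set $Q$ of at most $xt$ positives. Let $J$ consist of the literals of the pool that have no neighbor in $Q$. With overwhelming probability in $G_p$, all but $D/\lambda^{42}$ negatives have at least three neighbors in $J$.

*Proof.* By the Chernoff bound, $|J|\ge D\lambda^{-x-o(1)}$ with overwhelming probability. Given such a $J$, each negative independently has fewer than three neighbors in $J$ with probability at most $\exp(-\lambda^{1-x-o(1)})$. This is smaller than every fixed power of $1/\lambda$. A second Chernoff bound gives the claim. □

### 5.3. *Local correction*

Theorem 1 shows that a single minimum cannot always remove its last few errors. Two minima can, because the positives lost by one may be handed to the other.

**Lemma 8.** W.h.p. $G(\theta)$ has the following property. Let $I_1,\dots,I_k$ be terms such that each positive is accepted by at least one of them. Suppose that all negatives outside a set $B$, with $|B|\le D/\lambda^{41}$, have a neighbor in each $I_j$ and at least three neighbors in $I_k$. Then a separating $k$-term classifier can be computed from these terms in polynomial time.

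*Proof.* We use two properties of $G(\theta)$.

(i) Every negative has degree at least four.

(ii) Every subgraph with $v$ vertices, $1\le v\le D/\lambda^{40}$, has fewer than $34v/33$ edges.

Property (i) fails with probability $O(n_-\lambda^3e^{-\lambda-4L})=o(1)$. Any $j$ specified edges are all present with probability at most $\theta^j$. Hence (ii) fails with probability at most

$$\sum_v\Big(\frac{2eD}v\Big)^v(ev\theta)^{34v/33}\le\sum_{v\ge1}\big(O(\lambda^{-6/33})\big)^v=o(1).$$

The rest of the argument is deterministic. We may assume that $B$ is nonempty.

*Step 1: enlarging $B$.* Start with the vertex set $X=B$. The *depth* of a vertex is its distance from $X$. Give each vertex of finite positive depth a *parent*, which is a neighbor of depth one less.

Suppose that a vertex $y$ of depth between $1$ and $8$ has a neighbor $y'$, other than its parent, of no greater depth. Add $y$, $y'$ and their ancestors to $X$, and recompute the depths. This adds at most $16$ vertices to the subgraph spanned by $X$, and it adds at least one more edge than it adds vertices.

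After $2|B|$ repetitions, $X$ would have $v\le33|B|$ vertices and span at least $v+|B|$ edges, contrary to (ii). So the process stops with $|X|\le33|B|$. At that point every neighbor of a vertex of depth $1,\dots,8$, except its parent, has greater depth. We call these neighbors its *children*.

*Step 2: choosing new literals.* Two literals *clash* if they are equal or have a common positive neighbor. For every negative $z\in X$ choose four neighbors $\ell$, and call the pairs $(z,\ell)$ its *slots*. Two distinct slots clash if their literals do.

We claim that every nonempty set $Y$ of negatives in $X$ has a member with two slots that clash with no other slot of $Y$. Suppose not, and form the following subgraph. For each slot $(z,\ell)$ of $Y$ that clashes with another, choose one such slot $(z',\ell')$ and include the edge $z\ell$. If $\ell\ne\ell'$, include also a path from $\ell$ to $\ell'$ through a positive.

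This subgraph has at most $9|Y|$ vertices. All its degrees are at least two, and those in $Y$ are at least three. Its edges thus outnumber its vertices by at least $|Y|/2$, contrary to (ii). This proves the claim.

Apply the claim repeatedly, deleting the member found each time. Every negative $z\in X$ receives two neighbors $u_z,v_z$, and no two of the literals so chosen clash.

For each negative $w$ of depth $1,\dots,4$, choose also a child $v_w$, which exists by (i). Let $U$ be the set of all $u_z$, and let $V$ be the set of all $v_z$ and $v_w$. Members of $U$ have depth at most $1$, and members of $V$ have depth at most $5$. The positive neighbors of $v_w$ are its children, so they have depth at least $3$. Hence no member of $U$ clashes with a member of $V$.

*Step 3: modifying the terms.* Let $U^*$ and $V^*$ be the sets of literals that clash with some member of $U$ and of $V$, respectively. Their members have depth at most $3$ and at most $7$. Put

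$$I_1'=(I_1\setminus U^*)\cup V,\qquad I_j'=I_j\cup V\quad(1<j<k),\qquad I_k'=(I_k\setminus V^*)\cup U.$$

A positive with a neighbor in $U$ has all its neighbors in $U^*$, so $I_1'$ accepts it. Likewise, $I_k'$ accepts a positive with a neighbor in $V$. Any other positive is still accepted by the term that accepted it before.

A negative in $X$ has neighbors in both $U$ and $V$, so every term rejects it. Now let $w$ be a negative outside $X$. If its depth is at most $4$, it has the neighbor $v_w\in V$. Otherwise it has no neighbor in $U^*$. In both cases $I_1',\dots,I_{k-1}'$ reject it.

It remains to show that $w$ has at most two neighbors in $V^*$, since it has three in $I_k$. If it has any, its depth is at most $8$. Let $\ell\in V^*$ be a child of $w$.

If $\ell\notin V$, then $\ell$ shares a positive neighbor $y$ with some $v\in V$. The vertex $y$ must be a child of $\ell$, and $v$ must be a child of $y$. But every member of $V$ of depth at least $2$ has a negative as its parent, a contradiction. So $\ell\in V$, and as its parent is $w$, we have $\ell=v_w$.

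Thus only the parent of $w$ and $v_w$ can lie in $V^*$, and $I_k'$ rejects $w$. All three steps take polynomial time. □

### 5.4. *Assembling the classifier*

*Proof of Theorem 2(b).* Since $F_b$ is continuous and $F_b(0)=1$, there are positive numbers $x_1,\dots,x_k$ with

$$x_1<1,\qquad x_{j+1}<F_b(x_j),\qquad x_k>r.$$

Choose $\delta$ small enough for Lemma 6 and such that $x_1+C\sqrt\delta<1$.

Work in $G_p$, exposing the pools one at a time. For $j=1,\dots,k-1$, apply Lemma 5 to pool $j$ and the positives not yet accepted. This gives a term $I_j$ that reduces their number from at most $x_{k-j+1}t$ to at most $x_{k-j}t$, and accepts at most $\delta t/k$ negatives.

Let $W$ consist of the negatives that are accepted by one of these terms and have a neighbor in the first pool. Add the literals supplied by Lemma 6 to each of $I_1,\dots,I_{k-1}$. At most $(x_1+C\sqrt\delta)t$ positives are now accepted by none of these terms. This set is independent of the edges at the last pool, so Lemma 7 supplies a term $I_k$ that accepts all of it.

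A negative has no neighbor in the first pool with probability $D^{-1/k+o(1)}$. With overwhelming probability there are at most $D/\lambda^{42}$ such negatives. Let $B$ consist of these and the exceptions in Lemma 7.

Terms satisfying the hypothesis of Lemma 8 thus exist with overwhelming probability in $G_p$. By Lemma 2 they exist w.h.p. in $G(\theta)$, and Lemma 8 completes the proof. □

*Proof of Theorem 2(c).* Divide the positives into $k$ nearly equal groups. Each has at most $xt$ members for some fixed $x<1$. Let $I_j$ be the term of Lemma 7 for group $j$ and pool $j$. By Lemmas 7 and 2, these terms w.h.p. satisfy the hypothesis of Lemma 8, which corrects them in polynomial time. □

## 6. APPLICATION TO RANDOM LABELS

Suppose that $n$ uniform patterns are labeled by independent fair coins. We call $n^*$ the *capacity* if, for each fixed $\varepsilon\in(0,1)$, the patterns are w.h.p. separable when $n\sim(1-\varepsilon)n^*$ and w.h.p. inseparable when $n\sim(1+\varepsilon)n^*$.

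By Lemma 1, $R_k$ is positive, continuous and nonincreasing. The equation $R_k(c)=c$ therefore has a unique solution $c_k$. Put $\alpha_k=2c_k$.

**Corollary 1.** The capacity of $k$-term min–max classifiers is

$$\frac2e\,\frac{D}{\ln D}\quad(k=1),\qquad\qquad\alpha_k\,\frac{D\ln\ln D}{\ln D}\quad(k\ge2).$$

Moreover, $\alpha_k\sim k\log_2k$ as $k\to\infty$.

*Proof.* W.h.p. $n_\pm\sim n/2$, so the first statement follows from Theorems 1 and 2.

For the second, write $c=c_k$, $R_j=R_j(c)$ and $s_j=R_j-R_{j-1}$. The function $g(y)=H(1,y-1)$ satisfies $\ln y\le g(y)\le1+\ln y$ for $y\ge1$. The equation defining $s_j$ rearranges to

$$H(R_j,c)-H(R_{j-1},c)=g(R_j+c)-g(s_j).$$

Summing over $j$ and using $H(c,c)=2c\ln2$ gives

$$\alpha_k\ln2=\sum_{j=1}^k\big[g(R_j+c)-g(s_j)\big].\tag{8}$$

Since $\sum_js_j=c$, concavity of the logarithm bounds (8) below by $k\ln c-k(1+\ln(c/k))=k(\ln k-1)$. The sum is also at most $k(1+\ln\alpha_k)$, which implies $\alpha_k\ln2\le k(\ln k+\ln\ln k+O(1))$. □

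Table 1 gives numerical solutions for the numbers of minima used in reference (4) beyond the first, and for $k=2$.

*Table 1. Stored patterns in units of $D\ln\ln D/\ln D$*

| No. of minima $k$ | 2 | 3 | 5 | 7 |
|---|---|---|---|---|
| Capacity $\alpha_k$ (rounded) | 5.21 | 9.06 | 18.0 | 27.9 |
| Polynomial-time algorithm | 4 | 6 | 10 | 14 |

For comparison, fix $\theta=1/2$, which is the Boolean case. W.h.p. $n/3\le n_+\le2n/3$, so some term of a separating classifier must accept at least $n/(3k)$ positives and no negative. The two union bounds in the proof of Lemma 3, taken with $m=6k$, bound the probability of separability by

$$(D+1)^{6k}\big[(2/3)^{n/(3k)}+2^{-n}\big]+o(1).$$

The Boolean classifier therefore stores only $O(k^2\ln D)$ patterns. Almost all the capacity of a min–max classifier comes from the freedom to move its threshold, whose optimal value is about $(\ln D)/D$.

## 7. CONCLUSION

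We have determined the storage capacity of min–max classifiers with any fixed number of minima, with or without complemented features. A single minimum is limited by a few negatives that it cannot reject without losing a positive. A second minimum allows these conflicts to be resolved locally, and the capacity grows by a factor of order $\ln\ln D$. Further minima change only the constant, according to the recursion (3). Optimizing all minima jointly gives no first-order gain over choosing them in sequence and correcting them.

The results are asymptotic in $\ln\ln D$ and should not be read as numerical predictions for small feature vectors. Two problems remain open: the capacity when $k$ grows with $D$, and how much of the range between $2k$ and $\alpha_k$ can be reached in polynomial time.
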